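\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fo}{F_{\mathrm{odd}}}
\newcommand{\Fe}{F_{\mathrm{even}}}
\newcommand{\eps}{\varepsilon}

\title{Getting There by Degrees:\\ The Exact Distinguishing Power of Graph Convolutional Networks}
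\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geerts, Mazowiecki and P\'erez showed that graph convolutional networks (GCNs) are at most one step ahead of the Weisfeiler-Lehman (WL) algorithm, and that plain GCNs cannot follow it step by step. We determine what these networks can distinguish on connected graphs, and at what cost. Without input labels, plain GCNs compute exactly the stable WL labelling, with a worst-case delay of $\Theta(n)$ rounds on $n$ vertices. With input labels, the strongest GCN eventually alternates between two labellings, given by the WL algorithm on a bipartite double of the graph. A trade-off parameter reduces the delay to exactly one round. When one ReLU network must work on all graphs with at most $n$ vertices, however, such a small delay requires exponential width. For some $c>0$, a GCN with $n^c$ rounds needs width $2^{n^c}$ to match just two WL steps, whereas width $n$ suffices without degree normalisation. With $O(n^{3/2}\log n)$ rounds, a plain GCN of polynomial width computes the stable WL labelling of all connected unlabelled graphs of this size.
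\end{abstract}

\section{Introduction}
Graph neural networks (GNNs) compute a feature vector for each vertex by repeatedly aggregating the vectors of its neighbours. Vertices that end up with equal vectors receive equal predictions. It is therefore important to know which vertices an architecture can tell apart.

For GNNs that sum over neighbours, the answer is given by the Weisfeiler-Lehman (WL) algorithm~\cite{Morris,Xu}, and much is known about the resources needed. Random ReLU networks of polylogarithmic size simulate the WL algorithm with high probability~\cite{Aamand}. Independent copies of them give a network of polynomial size that works on all graphs with $n$ vertices. With non-polynomial analytic activations and real weights, a single feature suffices~\cite{Amir,Bravo}. With piecewise polynomial activations the size must grow with $n$~\cite{Aamand,KB}.

The graph convolutional networks (GCNs) of Kipf and Welling~\cite{KW} are not covered by these simulations. They scale each message using the degrees of both endpoints, and they mix the features of a vertex with those of its neighbours. Geerts, Mazowiecki and P\'erez~\cite{GMP} studied them as degree-aware message-passing neural networks (MPNNs). Their main theorem~\cite[Theorem~6.1]{GMP} bounds $t$ rounds of a degree-aware MPNN by $t+1$ WL steps; see also~\cite{GR}. It further considers six architectures, dGNN$_1$ to dGNN$_6$, of which dGNN$_4$ is the GCN. The first five cannot simulate the WL algorithm step by step, and the sixth can.

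These negative results are proved by inspecting the first round. They leave open what the networks can distinguish with more rounds. The positive result uses weights that depend on the input graph, and~\cite{GMP} closes by asking for networks that work on all graphs. In this paper we address both matters for GCNs.

\paragraph{Contributions.}
For a fixed connected graph with $n$ vertices, we replace the one-sided comparisons of~\cite{GMP} by exact characterisations (Theorems~\ref{thm:plain} and~\ref{thm:tradeoff}).
\begin{enumerate}[(i)]
\item On unlabelled graphs, plain GCNs, as well as dGNN$_2$ and dGNN$_5$, reach exactly the stable WL labelling. Their worst-case delay is $\Theta(n)$ rounds, and it is $O(\log n)$ on expanders.
\item On labelled graphs, the strongest networks of dGNN$_1$ to dGNN$_5$ become periodic, with period at most two, within $n^3$ rounds. We identify the limit. For GCNs and dGNN$_2$ it is the stable WL labelling of a bipartite double. For dGNN$_5$ it is that of the graph itself, with one explicit family of exceptions.
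\item The architecture dGNN$_6$ is as strong, round by round, as the entire class of degree-aware MPNNs.
\item GCNs with a trade-off parameter simulate the WL algorithm with a delay of one round, and this delay can be necessary. This corrects a statement made in~\cite{GMP} after the proof of the main theorem.
\end{enumerate}
For one ReLU network on all connected unlabelled graphs with at most $n$ vertices, we prove an exponential depth separation (Theorem~\ref{thm:all}).
\begin{enumerate}[(i),start=5]
\item For some $c>0$, a GCN with at most $n^c$ rounds needs width more than $2^{n^c}$ to match two WL steps. This holds with arbitrary real weights, a trade-off parameter and skip connections. An unnormalised network does the same job with two rounds and width $n$.
\item A plain GCN with $O(n^{3/2}\log n)$ rounds and polynomial width computes the stable WL labelling.
\end{enumerate}

Items (i) and (vi) rest on the fact that repeated propagation converges to a multiple of the vector $(\sqrt{1+d_v})_v$, where $d_v$ is the degree of $v$. This is known as over-smoothing and is usually seen as a loss of information~\cite{Li,OS}, although see~\cite{Cong}. We use it to recover the degrees and undo the normalisation. For item (v) we build graphs that hide their degrees so well that a given network acts on the relevant vertices as a linear filter.

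\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:gcn} describes the strongest network of each architecture. Section~\ref{sec:plain} treats plain GCNs, Section~\ref{sec:tradeoff} the trade-off parameter, and Section~\ref{sec:all} networks for all graphs of a given size. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Labelled graphs.}
Graphs $G=(V,E)$ are finite, simple and undirected, and have no isolated vertices. We write $n$ for the number of vertices, $d_v$ for the degree of $v$, $\bA$ for the adjacency matrix and $\bD$ for the diagonal matrix of degrees. The input labels form the rows of a matrix $\bL^{(0)}$. As in~\cite{GMP}, distinct input labels are linearly independent. The graph is \emph{unlabelled} if $\bL^{(0)}$ is the all-ones vector $\one$. The indicator vector of $U\subseteq V$ is $\one_U$.

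\paragraph{Partition spaces.}
A \emph{partition space} is the space $F\subseteq\mathbb R^V$ of all vectors that are constant on the classes of some partition of $V$. We speak of the classes of $F$, and say that $F$ \emph{separates} vertices in different classes. Larger spaces correspond to finer partitions. A partition space is closed under applying any function entrywise to its members; in particular it is closed under entrywise products. We write $\langle X\rangle$ for the least partition space containing $X\subseteq\mathbb R^V$.

\paragraph{Weisfeiler-Lehman labelling.}
Let $C_0$ be the partition space of the input labels. A WL step splits the classes according to the number of neighbours in each class. After $t$ steps we thus have
\[
C_t:=\langle C_{t-1}\cup\bA C_{t-1}\rangle .
\]
The stable WL labelling is given by $C_\infty:=\bigcup_tC_t$. This is the least $\bA$-invariant partition space containing $C_0$. On an unlabelled graph, $C_1$ is the partition by degree.

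\section{Graph convolutional networks}\label{sec:gcn}

\subsection{Definition}
A \emph{network with propagation matrix $\bP$} computes, in round $t\ge1$,
\begin{equation}\label{eq:net}
\bL^{(t)}:=\sigma\bigl(\bP\bL^{(t-1)}\bW^{(t)}+\bB^{(t)}\bigr).
\end{equation}
Here $\sigma$ is ReLU or sign, $\bW^{(t)}$ is a real matrix, and all rows of $\bB^{(t)}$ equal one bias vector. The \emph{width} is the largest number of columns of any $\bL^{(t)}$ with $t\geq1$. The architecture dGNN$_i$ of~\cite{GMP} uses the matrix $\bP_i$ below:
\begin{align*}
\bP_1&=\bD^{-1}\bA, & \bP_2&=\bD^{-1/2}\bA\bD^{-1/2},\\
\bP_3&=(\bD+\bI)^{-1}(\bA+\bI), & \bP_4&=(\bD+\bI)^{-1/2}(\bA+\bI)(\bD+\bI)^{-1/2},\\
\bP_5&=\bP_2+\bI, & \bP_6&=(r\bI+(1-r)\bD)^{-1/2}(\bA+p\bI)(r\bI+(1-r)\bD)^{-1/2}.
\end{align*}
The parameters $p,r\in[0,1]$ are shared by all rounds. A \emph{plain GCN} uses $\bP_4$. A \emph{GCN with trade-off parameter $p$} uses
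\[
\bP(p):=(\bD+\bI)^{-1/2}(\bA+p\bI)(\bD+\bI)^{-1/2}.
\]
All of these are \emph{degree-aware MPNNs}. In such an MPNN the new label of $v$ is a function of its old label $\ell_v$ and of a sum, over the neighbours $u$ of $v$, of messages depending on $(\ell_v,\ell_u,d_v,d_u)$.

\begin{definition}
An architecture \emph{simulates the WL algorithm with delay $k$} on a labelled graph if, for every $T$, it contains a network such that for all $t\le T$, vertices separated by $C_t$ have different rows in $\bL^{(t+k)}$.
\end{definition}
In the terminology of~\cite{GMP}, delay $0$ means being stronger than the WL algorithm.

\subsection{The strongest network of an architecture}
Given $\bP$, define
\[
F_0:=C_0,\qquad F_t:=\langle\bP F_{t-1}\rangle .
\]
Thus the class of $v$ in $F_t$ is given by the numbers $(\bP\one_U)_v$, where $U$ ranges over the classes of $F_{t-1}$. The map $F\mapsto\langle\bP F\rangle$ is monotone, but $F_t$ need not contain $F_{t-1}$. Since $C_\infty$ contains every function of the degree, it is invariant under all the matrices above. Hence $F_t\subseteq C_\infty$ for all $t$.

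The next two lemmas adapt the linear independence argument of~\cite{Morris}, which is also used in~\cite{GMP}.

\begin{lemma}\label{lem:interp}
For distinct points $y_1,\dots,y_m\in\mathbb R^k$ there are $w\in\mathbb Q^k$ and $b_1,\dots,b_m\in\mathbb Q$ such that the matrix $(\sigma(y_i\cdot w-b_j))_{ij}$ is non-singular. So every function on these points is a linear combination of the same $m$ neurons.
\end{lemma}
\begin{proof}
Choose $w$ so that the numbers $c_i=y_i\cdot w$ are distinct, say $c_1<\dots<c_m$. Choose $b_1<c_1<b_2<\dots<b_m<c_m$. For ReLU the matrix is triangular with positive diagonal. For sign it becomes so after adding the first column to all the others.
\end{proof}

\begin{lemma}\label{lem:strongest}
In every network~\eqref{eq:net}, the columns of $\bL^{(t)}$ lie in $F_t$. For every $T$ there is a network of width at most $n$, with rational weights, in which they span $F_t$ for all $t\le T$.
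\end{lemma}
\begin{proof}
The columns of $\bL^{(0)}$ span $F_0$, and the first claim follows by induction. If the columns of $\bL^{(t-1)}$ span $F_{t-1}$, then the distinct rows of $\bP\bL^{(t-1)}$ correspond to the classes of $F_t$. Apply Lemma~\ref{lem:interp} to these rows.
\end{proof}

So $F_t$ is exactly the distinguishing power of the architecture in round $t$. The matrices $\bP_2$, $\bP_5$ and $\bP(p)$, including $\bP_4=\bP(1)$, have the form
\[
\bP=\bS^{-1}(\bA+\bN)\bS^{-1},\qquad \bS=\operatorname{diag}(s).
\]
Here $\bN$ is $\mathbf 0$, $\bD$ and $p\bI$, respectively. We have $s_v=\sqrt{d_v}$ in the first two cases and $s_v=\sqrt{1+d_v}$ in the last. For these matrices, knowing $s$ is enough to undo the normalisation.

\begin{lemma}\label{lem:undo}
Suppose that $F_0\subseteq F_1\subseteq\cdots$ and $s\in F_\tau$. Then $C_t\subseteq F_{\tau+t}$ for all $t\geq0$. If the graph is unlabelled, then $C_{t+1}\subseteq F_{\tau+t}$.
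\end{lemma}
\begin{proof}
For $t\ge\tau$ the space $F_t$ is invariant under $\bS$ and $\bN$. From $\bA=\bS\bP\bS-\bN$ we get $\bA F_t\subseteq F_{t+1}$. Hence $C_j\subseteq F_t$ implies $C_{j+1}\subseteq F_{t+1}$. Start from $C_0\subseteq F_\tau$, or from $C_1=\langle s\rangle\subseteq F_\tau$ in the unlabelled case.
\end{proof}

\section{The distinguishing power of plain GCNs}\label{sec:plain}
In this section we consider the five architectures that, by~\cite{GMP}, do not simulate the WL algorithm with delay $0$. For $\bM\in\{\bA,\bA+\bI\}$, the \emph{$\bM$-double} of $G$ is the bipartite graph on two copies of $V$ in which $u$ in the first copy is adjacent to $v$ in the second if $\bM_{uv}=1$.

\begin{theorem}\label{thm:plain}
Let $G$ be connected and let $\bP=\bP_i$. If $G$ is unlabelled and $i\in\{2,4,5\}$, then:
\begin{enumerate}
\item $F_t=C_\infty$ for all $t\ge n-1$.
\item The architecture simulates the WL algorithm with delay $\min\{n,O(\log n/\sqrt\gamma)\}$, where $\gamma\in(0,1]$ is any lower bound on the gap between the two largest eigenvalues of $\bP$. Some connected graphs require delay $\Omega(n)$.
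\end{enumerate}
For arbitrary input labels:
\begin{enumerate}[start=3]
\item If $1\le i\le5$, then for $t\ge n^3$ the space $F_t$ depends only on the parity of $t$. The resulting pair $(\Fo,\Fe)$ is the least pair of partition spaces satisfying
\begin{equation}\label{eq:pair}
F_1\subseteq\Fo,\qquad \bP\Fo\subseteq\Fe,\qquad \bP\Fe\subseteq\Fo .
\end{equation}
\item Let $\bM=\bA$ for $i=2$ and $\bM=\bA+\bI$ for $i=4$. Label the first side of the $\bM$-double by the classes of $F_1$, and the second side by one new label. Then $\Fo$ and $\Fe$ are the two sides of its stable WL labelling.
\item If $i=5$, then $\Fo=\Fe=C_\infty$, unless $G$ is regular and bipartite and the label classes are its two sides. In that case $F_t$ separates no vertices for $t\ge1$.
\end{enumerate}
\end{theorem}

Connectivity is needed. On the unlabelled disjoint union of a cycle and $K_4$, the vector $\bP_4\one$ is constant, so no vertices are ever separated. We prove items 1 and 2 in Section~\ref{sub:unl}, and the others in Section~\ref{sub:lab}.

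\subsection{Unlabelled graphs}\label{sub:unl}
Let $i\in\{2,4,5\}$. The matrix $\bP$ is symmetric and non-negative, and $s$ is a positive eigenvector, with eigenvalue $1$ for $i=2,4$ and $2$ for $i=5$. If $G$ is connected, the Perron--Frobenius theorem shows that this eigenvalue is simple and equals the spectral radius.

\begin{lemma}\label{lem:perron}
If $G$ is connected, every $\bP$-invariant subspace that contains $\one$ also contains $s$.
\end{lemma}
\begin{proof}
The orthogonal projection onto an eigenspace of $\bP$ is a polynomial in $\bP$. The projection of $\one$ onto the line through $s$ is non-zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}, item 1]
The space $F_0$ consists of the constant vectors, so $F_0\subseteq F_1$. By monotonicity the whole sequence is increasing, and by counting dimensions it is stationary from $t=n-1$ on. Hence $F_{n-1}$ is $\bP$-invariant and contains $s$. Lemma~\ref{lem:undo} gives $C_\infty\subseteq F_{n-1}$, and the converse inclusion always holds.
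\end{proof}

For a quantitative version we use the standard Chebyshev acceleration of power iteration.

\begin{lemma}\label{lem:cheb}
For $n\ge2$ and $\gamma\in(0,1]$ there is a polynomial $q$ of degree $O(\log n/\sqrt\gamma)$ with the following property. If $G$ is connected, has at most $n$ vertices, and $\bP\in\{\bP_2,\bP_4\}$ has gap at least $\gamma$, then
\[
\|q(\bP)\one-cs\|_2\le\frac1{16n}\qquad\text{for some }c\in[n^{-1/2},1].
\]
\end{lemma}
\begin{proof}
Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$ and put
\[
q(x):=\mathrm{Ch}_k\Bigl(\frac{2x+\gamma}{2-\gamma}\Bigr)\Big/\,\mathrm{Ch}_k\Bigl(\frac{2+\gamma}{2-\gamma}\Bigr).
\]
The denominator is at least $\mathrm{Ch}_k(1+\gamma)\ge\frac12(1+\sqrt\gamma)^k$. So $q(1)=1$, and $|q|\le n^{-3/2}/16$ on $[-1,1-\gamma]$ for a suitable $k=O(\log n/\sqrt\gamma)$. The projection of $\one$ onto the line through $s$ is $cs$ with $c=\sum_v s_v/\sum_v s_v^2$. The claim follows from $\|\one\|_2\le\sqrt n$ and $1\le s_v\le\sqrt n$.
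\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}, item 2]
Distinct entries of $s$ differ by at least $1/(2\sqrt n)$, so distinct entries of $cs$ differ by at least $1/(2n)$. Thus $q(\bP)\one$ separates vertices of different degrees. For $i=5$ use $q(\bP_5-\bI)\one$ instead. This vector lies in $F_{\deg q}$, because $\bP^j\one\in F_j$ and the spaces increase. Hence $s\in F_\tau$ for $\tau=\min\{n-1,\deg q\}$. The upper bound follows from Lemmas~\ref{lem:strongest} and~\ref{lem:undo}.

For the lower bound, let $U_t$ be the set of vertices $v$ such that all vertices within distance $t$ of $v$ have degree $d_v$. We claim that $U_t$ lies in one class of $F_t$. This is clear for $t=0$. If $v\in U_t$, then $v$ and its neighbours lie in $U_{t-1}$. So row $v$ of $\bP$ is supported on the class of $F_{t-1}$ containing $U_{t-1}$, and its sum is $1$ (or $2$, if $i=5$). This proves the claim.

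Take a ladder with $2k+3$ rungs and attach a path with $2k+2$ new vertices to a corner. This graph has $6k+8$ vertices, and $U_k$ contains vertices of degrees $2$ and $3$. They are separated by $C_1$ but not by $F_0,\dots,F_k$. So the delay is at least $k$.
\end{proof}

There is also a version for graph classification. A network, or the WL algorithm, \emph{distinguishes} two graphs if in some round it gives them different multisets of labels.

\begin{corollary}
Let $G$ and $G'$ be connected unlabelled graphs with equal numbers of vertices and of edges. Some plain GCN distinguishes them if and only if the WL algorithm does.
\end{corollary}
\begin{proof}
Work on the disjoint union, and let $F\subseteq C_\infty$ be the limit of the increasing sequence $F_t$. The ``only if'' direction follows from this inclusion. Suppose that no GCN distinguishes the graphs. By Lemma~\ref{lem:strongest}, each class of $F$ has equally many vertices in $G$ and in $G'$.

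Lemma~\ref{lem:perron}, applied to the restriction of $F$ to $G$, gives $f\in F$ that agrees with $s$ on $G$. Then $f$ is positive. The vector $\bP f-f\in F$ vanishes on $G$ and hence everywhere. So $f$ is a positive multiple of $s$ on $G'$. Both $f$ and $s$ have the same norm on $G$ as on $G'$, the latter because $\sum_v s_v^2=|V|+2|E|$ in any graph. Hence $s=f\in F$, and $F=C_\infty$ by Lemma~\ref{lem:undo}. So the WL algorithm does not distinguish the graphs either.
\end{proof}

\subsection{Labelled graphs}\label{sub:lab}
With input labels, a round can merge vertices that were separated before. We first show that only the first round can do so permanently. Let $1\le i\le5$. Then $\bP$ is similar to a symmetric matrix, so it is diagonalisable with real eigenvalues.

\begin{lemma}\label{lem:return}
Let $t\ge1$. If $F_t$ separates $v$ and $w$, then so does $F_{t+2j}$ for all but at most $n-1$ values of $j\ge0$.
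\end{lemma}
\begin{proof}
Choose $f\in F_{t-1}$ with $(\bP f)_v\ne(\bP f)_w$. We have $\bP^{2j+1}f\in F_{t+2j}$ and
\[
(\bP^{2j+1}f)_v-(\bP^{2j+1}f)_w=\sum_\mu c_\mu\mu^j ,
\]
where $\mu$ ranges over the distinct squares of non-zero eigenvalues and the real numbers $c_\mu$ do not depend on $j$. The sum is non-zero at $j=0$. A non-zero real combination of $k$ exponentials with distinct positive bases has at most $k-1$ real zeros: divide by one of them, differentiate, and use Rolle's theorem and induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}, item 3]
Call an odd $t\ge3$ \emph{bad} if $F_t$ fails to separate some pair that was separated in an earlier odd round. By Lemma~\ref{lem:return}, there are at most $(n-1)\binom n2$ bad rounds. So some odd $t_0$ with $3\le t_0\le3+n(n-1)^2$ is not bad, and $F_{t_0}$ contains both $F_1$ and $F_{t_0-2}$.

Monotonicity now gives $F_{t_0}\subseteq F_{t_0+2}\subseteq\cdots$. At most $n-1$ of these inclusions are strict. Hence $F_{t_1+2}=F_{t_1}$ for some odd $t_1$ with $t_0\le t_1\le t_0+2(n-1)\le n^3$, and $F_{t+2}=F_t$ for all $t\ge t_1$. The limit pair satisfies~\eqref{eq:pair}. Conversely, by induction on $t\geq1$, any pair satisfying~\eqref{eq:pair} contains $F_t$ in the component of the corresponding parity.
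\end{proof}

For $i\in\{2,4,5\}$, monotonicity shows that $F_t$ contains the space computed in round $t$ on the unlabelled graph. By item 1, both $\Fo$ and $\Fe$ contain $s$.

\begin{proof}[Proof of Theorem~\ref{thm:plain}, item 4]
The stable WL labelling of the double is the least pair $(F',F'')$ with $F_1\subseteq F'$, $\bM F'\subseteq F''$ and $\bM F''\subseteq F'$. Both components contain $\bM\one$ and therefore $s$. For pairs whose components both contain $s$, these conditions are equivalent to~\eqref{eq:pair}, because $\bM=\bS\bP\bS$. So each of the two least pairs contains the other.
\end{proof}

\begin{example}
Period two does occur for plain GCNs. Mark one vertex $v$ of a $4$-cycle and let $w$ be the opposite vertex. Then $\bP_4\one_{\{v\}}=(\one-\one_{\{w\}})/3$. So $F_t$ always has two classes, and the singleton class alternates between $\{v\}$ and $\{w\}$. The stable WL labelling has three classes.
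\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:plain}, item 5]
The matrix $\bP=\bS^{-1}(\bA+\bD)\bS^{-1}$ is positive semidefinite, so it is a polynomial in $\bP^2$. The spaces $\Fo$ and $\Fe$ are $\bP^2$-invariant and hence $\bP$-invariant. Thus $\Fe=\langle\bP\Fo\rangle\subseteq\Fo$, and likewise $\Fo\subseteq\Fe$. Call the common space $F$. It contains $s$ and is therefore $\bA$-invariant. If $C_0\subseteq F$, it follows that $F=C_\infty$.

Suppose instead that $\one_U\notin F$ for some label class $U$. Let $\Pi$ be the orthogonal projection onto $\ker\bP$. Then $\bI-\Pi$ is a polynomial in $\bP$ without constant term. As $\bP\one_U\in F_1\subseteq F$, we get $f:=(\bI-\Pi)\one_U\in F$, and so $\Pi\one_U\notin F$. In particular $\ker\bP\ne0$. The identity $y^{\mathsf T}(\bA+\bD)y=\sum_{\{u,v\}\in E}(y_u+y_v)^2$ shows that $G$ is bipartite and that $\ker\bP$ is spanned by the vector $z$ with $z_v=s_v$ on one side and $z_v=-s_v$ on the other. Thus
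\[
\one_U=f+\alpha z,\qquad\alpha\ne0,\qquad z\notin F .
\]
Since $\Pi F\subseteq F\cap\ker\bP=0$, the space $F$ is orthogonal to $z$. So every class of $F$ meets both sides. On such a class $f$ and $s$ are constant, and $\one_U$ takes the two values $f_v\pm\alpha s_v$. These must be $1$ and $0$. Hence $|\alpha|s_v=1/2$ for all $v$, so $G$ is regular and $U$ is the side on which $\alpha z$ is positive. Any other label class lies within the other side. Its indicator is then not in $F$, and the same argument shows that it is the whole side.

Finally, if $G$ is regular and bipartite and $U$ is a side, then $\bP\one_U=\one$. So in the exceptional case $F_t$ consists of the constant vectors for all $t\ge1$.
\end{proof}

\section{The distinguishing power of GCNs with a trade-off parameter}\label{sec:tradeoff}
We now turn to the architectures with parameters. By~\cite{GMP}, dGNN$_6$ is stronger than the WL algorithm. In fact no degree-aware MPNN can do better than it.

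\begin{theorem}\label{thm:tradeoff}
Let $p_0=2^{-1/3}$.
\begin{enumerate}
\item For every $n$ there is a rational $r\in(0,1)$ such that the following holds for $\bP_6$ with parameters $p_0$ and $r$, on every labelled graph with $n$ vertices. For all $t$, the space $F_t$ separates exactly those pairs that some degree-aware MPNN separates in round $t$.
\item GCNs with trade-off parameter $p_0$ simulate the WL algorithm with delay $1$ on every labelled graph, and with delay $0$ on every unlabelled graph.
\item There is a labelled tree on which no value of the trade-off parameter gives delay $0$.
\end{enumerate}
\end{theorem}

As in~\cite{Bravo}, we recover counts from linear independence over $\mathbb Q$. Square roots of distinct square-free positive integers are linearly independent over $\mathbb Q$~\cite{Bes}. Let $\mathbb K$ be the field that they generate. Its elements have degree a power of two, so $p_0\notin\mathbb K$.

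\begin{proof}
\emph{Item 1.} Choose distinct primes $\pi_1,\dots,\pi_{n-1}>n$. By the Chinese remainder theorem, there is a positive integer $\rho$ with $\rho+d\equiv\pi_d\pmod{\pi_d^2}$ for $1\le d<n$. The prime $\pi_d$ divides $\rho+d$ exactly once, and it divides no other $\rho+d'$ with $1\le d'<n$. So these integers have distinct square-free parts, and the numbers $(\rho+d)^{-1/2}$ are linearly independent over $\mathbb Q$.

Put $r=\rho/(\rho+1)$. For a class $U$ of $F_{t-1}$, let $m(v,U,d)$ be the number of neighbours of $v$ in $U$ that have degree $d$. Then
\[
\frac{(\bP_6\one_U)_v}{\rho+1}=p_0\,\frac{(\one_U)_v}{\rho+d_v}+\frac1{\sqrt{\rho+d_v}}\sum_{d=1}^{n-1}\frac{m(v,U,d)}{\sqrt{\rho+d}} .
\]
As $p_0\notin\mathbb K$, this number determines each of its two summands. As $U$ varies, the first summands determine $d_v$ and the class of $v$ in $F_{t-1}$. The second summands then determine all $m(v,U,d)$. If the labels of a degree-aware MPNN in round $t-1$ are constant on the classes of $F_{t-1}$, these data determine its label at $v$ in round $t$. By induction, its labels in round $t$ are constant on the classes of $F_t$. The converse follows from Lemma~\ref{lem:strongest}.

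\emph{Item 2.} We have $(\bP(p_0)\one_U)_v\in p_0(\one_U)_v/(1+d_v)+\mathbb K$. As above, this gives $F_{t-1}\subseteq F_t$ and $s\in F_t$ for all $t\ge1$. Apply Lemma~\ref{lem:undo} with $\tau=1$.

\emph{Item 3.} Use three labels $a,b,c$, and let $v$ and $w$ have label $c$ and degree $3$. The neighbours of $v$ are one $a$-vertex of degree $3$ and two $b$-vertices of degree $15$. The neighbours of $w$ are one $b$-vertex of degree $3$ and two $a$-vertices of degree $15$. Complete these degrees with leaves labelled $c$, and join the two trees by an edge between two leaves. Since $1/\sqrt{4\cdot4}=2/\sqrt{4\cdot16}=1/4$, rows $v$ and $w$ of $\bP(p)\bL^{(0)}$ both equal $(a+b+pc)/4$. So $F_1$ does not separate $v$ and $w$, whereas $C_1$ does.
\end{proof}

Item 3 contradicts the statement, at the end of~\cite[Section~6]{GMP}, that the simulation given there works for every degree-determined normalisation. That argument needs the distinct labels to stay linearly independent after scaling by a function of the degree. This can fail when two vertices have equal labels and different degrees. Theorem~6.1 of~\cite{GMP} itself is not affected, as item 1 shows.

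\section{The distinguishing power of a single GCN on all graphs}\label{sec:all}
So far the weights could depend on the graph. We now ask for one network that works on all unlabelled graphs with at most $n$ vertices. In the lower bound we also allow skip connections:
\begin{equation}\label{eq:skip}
\bL^{(t)}:=\sigma\bigl(\bL^{(t-1)}\bW_1^{(t)}+\bP(p)\bL^{(t-1)}\bW_2^{(t)}+\bB^{(t)}\bigr).
\end{equation}
Rounds with $\bW_2^{(t)}=\mathbf0$ can be used to implement multi-layer update functions.

\begin{theorem}\label{thm:all}
There is a constant $c>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item For any number of rounds, there is a GCN with trade-off parameter and width $2^{O(n^2)}$ that simulates the WL algorithm with delay $0$ on all unlabelled graphs with at most $n$ vertices.
\item Consider any network~\eqref{eq:skip} with $p\in[0,1]$, real weights, at most $n^c$ rounds and width at most $2^{n^c}$. There is a connected unlabelled graph with at most $n$ vertices in which two vertices separated by $C_2$ receive equal labels in every round.
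\item There is a plain ReLU GCN with $O(n^{3/2}\log n)$ rounds and width $O(n^9)$ whose final labels induce the stable WL partition on every connected unlabelled graph with at most $n$ vertices.
\end{enumerate}
\end{theorem}

Item 1 follows by applying Theorem~\ref{thm:tradeoff} and Lemma~\ref{lem:strongest} to the disjoint union of all these graphs.

The lower bound in item 2 is caused by the normalisation. Indeed, take ReLU and the propagation matrix $\bA+\frac12\bI$. By Lemma~\ref{lem:interp}, $n$ neurons in the first round span the indicator vectors of all possible degrees. The second round can output $\bA+\frac12\bI$ applied to these indicators, which determines $C_2$.

\subsection{Shallow GCNs need exponential width}
Fix $p\in[0,1]$ and write $\bP=\bP(p)$. Let $T$ be a sufficiently large integer, independent of $p$, and put $\eps:=2^{-T^4}$. Call a vertex $u$ \emph{$\theta$-flat} if $|(\bP\one)_u-\theta|\le\eps$.

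We first show that, for a well-chosen $\theta$, a network acts as a linear filter on $\theta$-flat regions. We then build such a region containing two vertices that no linear filter of degree $T$ separates. Viewing a GNN as a piecewise polynomial function of a graph parameter, and finding collisions by the pigeonhole principle, are ideas used in~\cite{RTG,KB}. What makes the bound exponential is that a graph of polynomial size can realise $\theta$ with exponential precision.

\begin{lemma}\label{lem:linear}
Consider a network~\eqref{eq:skip} with $T$ rounds and width at most $2^T$, and an interval $I\subseteq[1,2]$ of length at least $2^{-T}$. There are $\theta\in I$ and polynomials $q_{t,k}$ of degree at most $t$ such that, in every unlabelled graph,
\[
\bL^{(t)}_{uk}=(q_{t,k}(\bP)\one)_u
\]
whenever all vertices within distance $t$ of $u$ are $\theta$-flat.
\end{lemma}
\begin{proof}
Run the network on the input $1$, with $\bP$ replaced by a scalar $x\in I$. We construct finite sets $\emptyset=\Omega_0\subseteq\Omega_1\subseteq\dots\subseteq\mathbb C$ such that, on each component of $I\setminus\Omega_t$, all outputs of round $t$ are polynomials in $x$ of degree at most $t$.

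On a component of $I\setminus\Omega_{t-1}$, the arguments of $\sigma$ in round $t$ are at most $2^T$ polynomials of degree at most $t$. We obtain $\Omega_t$ by adding, for each component, all complex roots of those polynomials that are not identically zero. On each new component, every argument has constant sign, so its image under $\sigma$ is either the argument itself or a constant. Moreover,
\[
|\Omega_t|+1\le(|\Omega_{t-1}|+1)(T2^T+1),\qquad\text{so}\qquad|\Omega_T|<2^{2T^2}.
\]
Let $\mu=2^{-3T^2}$. Since $2\mu|\Omega_T|<2^{-T}$, some $\theta\in I$ has distance at least $\mu$ from $\Omega_T$. Let $q_{t,k}$ be the output polynomials on the component containing $\theta$.

Let $q(x)=a\prod_\zeta(x-\zeta)$ be a non-zero argument polynomial on this component. Each root satisfies $1+|\zeta|\le3+|\theta-\zeta|\le(4/\mu)|\theta-\zeta|$. The sum of the absolute values of the coefficients of $q$ is therefore at most
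\[
|a|\prod_\zeta(1+|\zeta|)\le(4/\mu)^T|q(\theta)| .
\]
Suppose that $\deg q\le t$ and that all vertices within distance $t$ of $u$ are $\theta$-flat. As $\bP$ is non-negative, induction gives $(\theta-\eps)^j\le(\bP^j\one)_u\le(\theta+\eps)^j$ for $j\le t$. Hence $|(\bP^j\one)_u-\theta^j|\le T3^T\eps$, and
\[
|(q(\bP)\one)_u-q(\theta)|\le T\,12^T\,2^{3T^3-T^4}|q(\theta)|<|q(\theta)| .
\]
So $(q(\bP)\one)_u$ and $q(\theta)$ have the same sign. This is also true when $q=0$.

The lemma follows by induction on $t$. The claim for round $t-1$ applies to $u$ and all its neighbours. Each argument of $\sigma$ at $u$ in round $t$ therefore equals $(q(\bP)\one)_u$ for the corresponding argument polynomial $q$. Since the signs agree, $\sigma$ leaves it unchanged or replaces it by a constant exactly as in the scalar run.
\end{proof}

\begin{proposition}\label{prop:graph}
There is an interval $I\subseteq[1,2]$ of length at least $2^{-T}$ such that, for every $\theta\in I$, some connected graph with at most $T^{101}$ vertices has vertices $v$ and $w$ satisfying:
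\begin{enumerate}[(a)]
\item all vertices within distance $T$ of $v$ or $w$ are $\theta$-flat;
\item $(\bP^j\one)_v=(\bP^j\one)_w$ for $0\le j\le T$;
\item the multisets of degrees of the neighbours of $v$ and of $w$ are different.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $y=T^4$, $Z=(T+2)y$ and $Q=Z^7$. Let $I$ consist of the numbers
\[
\theta=1+\eta/Q^2,\qquad Z^4\le\eta\le Z^4+1 .
\]
Its length is $Z^{-14}\ge2^{-T}$. Fix such a $\theta$. We describe the graph by \emph{types}. Each type $i$ has an integer value $x_i\geq2$. A vertex of type $i$ will have degree $Q^2x_i^2-1$, and $a_{ij}=a_{ji}$ neighbours of type $j$.

\medskip\noindent\emph{Step 1: the types.}
They are arranged in layers $X_0,\dots,X_{T+1}$. For $\ell\ge1$, the layer $X_\ell$ has $y$ types, whose values are the consecutive integers
\[
(T+2-\ell)y+1,\ \dots,\ (T+3-\ell)y .
\]
The layer $X_0$ consists of two \emph{roots} $o,o'$ of value $Z^2$ and a set $H$. The set $H$ has one type for each product of two distinct primes in $(Z/2,Z]$, with this product as its value. By the prime number theorem, $|H|=\Omega(Z^2/\log^2Z)$. There are at most $Z^2$ types. Values are at most $Z^2$, they are at most $Z$ outside $X_0$, and they strictly decrease from each layer to the next.

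\medskip\noindent\emph{Step 2: edges between different types.}
Set $a_{oh}=a_{o'h}=1$ for $h\in H$. All other edges between different types join consecutive layers. We choose positive multiplicities for all such pairs so that every $i\in X_0\cup\dots\cup X_T$ satisfies
\begin{equation}\label{eq:flow}
\Bigl|\sum_{j\ne i}a_{ij}\Bigl(\frac1{x_j}-\frac1{x_i}\Bigr)-b_i\Bigr|\le\eps,
\qquad\text{where } b_i:=\eta x_i+\frac{1-p}{x_i}.
\end{equation}
We treat the layers in order, making the same choices for $o$ and $o'$. Let $i\in X_\ell$. The terms of the sum that are already fixed total at most $Z^2$, since they are negative or zero unless $i$ is a root. It remains to approximate a number $\beta\ge2Z^4-Z^2>Z^4+1$ by a positive integer combination of the numbers
\[
g_j:=\frac1{x_j}-\frac1{x_i}\in[Z^{-3},1),\qquad j\in X_{\ell+1}.
\]
Let $x>y$ be the least value in $X_{\ell+1}$. The finite difference
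\[
\sum_{k=0}^{y-1}(-1)^k\binom{y-1}{k}\frac1{x+k}=\frac{(y-1)!}{x(x+1)\cdots(x+y-1)}
\]
lies in $(0,2^{-y}]=(0,\eps]$. Its coefficients sum to zero, so it is an integer combination of the $g_j$. A suitable multiple of it gives integers $a_{ij}$ with $|\sum_ja_{ij}g_j-\beta|\le\eps$.

To make these integers positive, fix $j_0\in X_{\ell+1}$ and note that
\[
(x_i-x_{j_0})x_j\,g_j=(x_i-x_j)x_{j_0}\,g_{j_0},\qquad 1\le(x_i-x_{j_0})x_j\le Z^3 .
\]
Using these relations we can arrange that $1\le a_{ij}\le Z^3$ for all $j\ne j_0$, without changing the sum. Those terms then total at most $yZ^3\le Z^4<\beta-\eps$, so $a_{ij_0}$ is positive too. This achieves~\eqref{eq:flow}.

The multiplicities do not blow up from layer to layer. Sum the expressions in~\eqref{eq:flow} over $i\in X_0\cup\dots\cup X_\ell$. By symmetry, the terms with both types in this set cancel, which leaves
\[
\sum_{i\in X_\ell}\sum_{j\in X_{\ell+1}}a_{ij}\Bigl(\frac1{x_j}-\frac1{x_i}\Bigr)\le\sum_i(b_i+\eps)\le2Z^8 .
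\]
Hence $a_{ij}\le2Z^{11}$ for $i\ne j$, and $\sum_{j\ne i}a_{ij}\le2Z^{13}$.

\medskip\noindent\emph{Step 3: the graph.}
For every type $i$ put
\[
a_{ii}:=Q^2x_i^2-1-\sum_{j\ne i}a_{ij}\ \ge2 .
\]
Let $K=2Z^{18}$ and take one copy of $\mathbb Z_K$ for each type. Within copy $i$, join residues that differ by $1,\dots,\lfloor a_{ii}/2\rfloor$, and also those that differ by $K/2$ if $a_{ii}$ is odd. Order the types arbitrarily. For $i<j$, join $k$ in copy $i$ to $k+1,\dots,k+a_{ij}$ in copy $j$. Since all $a_{ij}<K/2$, this is a simple graph with the prescribed multiplicities. It has at most $2Z^{20}\le T^{101}$ vertices. It is connected, because each copy contains a spanning cycle and any two types in consecutive layers are joined.

On vectors that are constant on types, $\bP$ acts as the matrix $\bR$ with
\[
\bR_{ij}=\frac{a_{ij}+p\,\delta_{ij}}{Q^2x_ix_j},
\]
where $\delta_{ij}$ is the Kronecker delta. Using $\sum_ja_{ij}=Q^2x_i^2-1$, we get
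\[
(\bR\one)_i=1+\frac1{Q^2x_i}\Bigl(\sum_{j\ne i}a_{ij}\Bigl(\frac1{x_j}-\frac1{x_i}\Bigr)-\frac{1-p}{x_i}\Bigr).
\]
By~\eqref{eq:flow}, all vertices outside the last layer are $\theta$-flat. Let $v$ and $w$ be vertices of types $o$ and $o'$. The last layer is at distance at least $T+1$ from them, so (a) holds. Property (b) holds by the symmetry between the roots. We now break this symmetry to obtain (c).

\medskip\noindent\emph{Step 4: moving edges between the roots.}
Let $f_j:=\bR^j\one$. We claim that there is a non-zero $z\in\{-1,0,1\}^H$ with
\begin{equation}\label{eq:z}
\sum_{h\in H}z_h=0\qquad\text{and}\qquad\sum_{h\in H}z_h\frac{(f_j)_h}{x_h}=0\quad\text{for }0\le j<T.
\end{equation}
The proof is the pigeonhole argument of Siegel's lemma. Keep the integers $a_{ij}$ fixed and regard $p$ as an indeterminate in $\bR$. Every value $x_i$ divides $\Lambda:=(Z!)^2$. So the entries of $Q^2\Lambda^2\bR$ are polynomials in $p$ of degree at most one with non-negative integer coefficients. At $p=1$ its row sums are at most $\Lambda^2Z^{18}\le\Lambda^3$. For $j<T$, it follows that
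\[
\Lambda\,(Q^2\Lambda^2)^j\,(f_j)_h/x_h
\]
is a polynomial in $p$ of degree at most $j$, with integer coefficients between $0$ and $\Lambda^{3T}$.

Associate with $h$ the vector of all these coefficients, together with one entry $1$. It has at most $T^2$ entries. The sums of these vectors over subsets of $H$ take at most
\[
(|H|\Lambda^{3T}+1)^{T^2}=2^{O(T^3Z\log Z)}
\]
values. This is less than $2^{|H|}$, because $T^3\le Z^{3/5}$ and $|H|=\Omega(Z^2/\log^2Z)$. So two different subsets have the same sum, and the difference of their indicator vectors satisfies~\eqref{eq:z}.

Now replace $a_{oh}$ by $1+z_h$ and $a_{o'h}$ by $1-z_h$, keeping the matrix symmetric. All sums $\sum_ja_{ij}$ are unchanged. Rebuild the graph as in Step 3; it is still connected, and its edges still respect the layers. Let $\bR'$ be the new matrix.

We have $\bR'f_j=\bR f_j$ for $j<T$. In the rows $o$ and $o'$ this is~\eqref{eq:z}. In a row $h\in H$ the difference is a multiple of $(f_j)_o-(f_j)_{o'}=0$. The other rows have not changed. By induction, $(\bR')^j\one=f_j$ for all $j\le T$, so (a) and (b) still hold.

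Finally, no other type has the same value as a type $h\in H$. So $v$ has $1+z_h$ neighbours of degree $Q^2x_h^2-1$, and $w$ has $1-z_h$. As $z\ne0$, this gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}, item 2]
Let $c=1/102$ and $T=\lfloor n^{1/101}\rfloor$, so that $T\ge n^c$ for large $n$. Extend the network arbitrarily to $T$ rounds. Take $I$ from Proposition~\ref{prop:graph}, then $\theta$ from Lemma~\ref{lem:linear}, and then the graph for this $\theta$. By (a), every feature of $v$ and $w$ is the corresponding entry of $q(\bP)\one$ for a polynomial $q$ of degree at most $T$. By (b), these entries are equal. By (c), the space $C_2$ separates $v$ and $w$.
\end{proof}

\subsection{Deep GCNs of polynomial width}
With enough rounds, the degrees can no longer be hidden. We first compute $s$ exactly, and then simulate the WL algorithm by random hashing, in the manner of~\cite{Aamand}.

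\begin{proof}[Proof of Theorem~\ref{thm:all}, item 3]
Let $\bP=\bP_4$. Call a vector \emph{available} after round $t$ if it is a linear combination of the columns of $\bL^{(t)}$, with coefficients independent of the graph. If $f_1,\dots,f_k$ are available, one more round can apply any ReLU network with one hidden layer entrywise to $(\bP f_1,\dots,\bP f_k)$, and the outputs are again available.

\medskip\noindent\emph{Computing $s$.}
We recall the standard bound $\gamma\ge n^{-3}$ for connected graphs with at most $n$ vertices. Let $\bS g$ be an eigenvector orthogonal to $s$, with eigenvalue $\lambda$ and $\max_v|g_v|=1$. Then $g$ takes both signs. Applying Cauchy--Schwarz along a path from an entry of absolute value $1$ to an entry of the opposite sign gives
\[
(1-\lambda)n^2\ge(1-\lambda)\sum_vs_v^2g_v^2=\sum_{\{u,v\}\in E}(g_u-g_v)^2\ge1/n .
\]
Take $q$ from Lemma~\ref{lem:cheb} with $\gamma=n^{-3}$. A step $f\mapsto\bP f+a\one$ needs three neurons, so Horner's rule makes $f=q(\bP)\one$ available after $O(n^{3/2}\log n)$ rounds. As $\bP s=s$ and $\|\bP\|_2=1$, every entry of $\bP f-\alpha s$ has absolute value at most $1/(16n)$, for some $\alpha\in[n^{-1/2},1]$ that depends on the graph.

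Choose a grid in $[n^{-1/2},1]$ with $O(n^{3/2})$ points, such that every number in this interval is within $n^{-3/2}/16$ of a grid point. For each grid point $\alpha'$, the intervals of radius $1/(8n)$ around $\alpha'\sqrt1,\dots,\alpha'\sqrt n$ are disjoint. So a piecewise linear function with $O(n)$ neurons maps the $k$-th interval to $\sqrt k$, for every $k$. If $\alpha'$ is the grid point nearest to $\alpha$, this function maps $\bP f$ exactly to $s$. We run a separate copy of the rest of the network for each grid point, and analyse a copy that receives $s$.

\medskip\noindent\emph{Hashing.}
Let $h_1,\dots,h_n:\{1,\dots,n^4\}\to\{1,\dots,n^3\}$ be independent uniformly random functions. Define
\[
a^{(0)}:=\one,\qquad k^{(t)}:=(\bA+\bI)a^{(t-1)},\qquad a^{(t)}_v:=h_t(k^{(t)}_v).
\]
Suppose that $s$ and $\bS a^{(t-1)}$ are available, as they are for $t=1$. Multiplying them by $\bP$ gives the pair $(s_v,k^{(t)}_v/s_v)$ at $v$. This pair lies in a fixed set of $n^5$ points and determines $k_v^{(t)}$. By Lemma~\ref{lem:interp}, one round of width $n^5$ makes $s$, $\bS a^{(t)}$ and $k^{(t)}$ available.

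Fix a graph, and let $F'_t$ be its partition spaces for the propagation matrix $\bA+\bI$. They increase, and $F'_n$ is $\bA$-invariant, so $F'_n=C_\infty$. We have $\langle k^{(1)}\rangle=F'_1$. If $\langle k^{(t)}\rangle=F'_t$, then $a^{(t)}$ takes independent uniform values on the classes of $F'_t$, and $k^{(t+1)}\in F'_{t+1}$. For vertices $v,w$ separated by $F'_{t+1}$, the difference $k^{(t+1)}_v-k^{(t+1)}_w$ is a non-zero linear form in these values. It vanishes with probability at most $n^{-3}$. A union bound over pairs and rounds shows that $\langle k^{(n)}\rangle=C_\infty$ with probability at least $1/2$.

Run $n^2$ independent copies of the hashing stage. They all fail on a given graph with probability at most $2^{-n^2}$, and there are fewer than $2^{n^2}$ graphs to consider. So for some choice of the hash functions, at least one copy succeeds on every graph. The final labels then separate all pairs that $C_\infty$ separates, and by Lemma~\ref{lem:strongest} they separate no others. The width is $O(n^{3/2}\cdot n^2\cdot n^5)=O(n^9)$.
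\end{proof}

\section{Conclusions}\label{sec:concl}
On a connected unlabelled graph, symmetric degree normalisation does not reduce the set of vertex pairs that a network can eventually separate. Its cost lies in the resources. Plain GCNs can be delayed by a linear number of rounds. A trade-off parameter removes this delay, but a ReLU network that works on all graphs of a given size must still be polynomially deep or exponentially wide. With input labels, the limit of a plain GCN is described by the WL algorithm on a bipartite double.

Some quantitative questions remain. We have not optimised the constant $c$, and the depth at which polynomial width becomes possible is only located between $n^c$ and $O(n^{3/2}\log n)$. We do not know whether the bound of $n^3$ rounds for labelled graphs can be made linear. Finally, our lower bound uses one trade-off parameter for all rounds, as in~\cite{GMP}, and does not cover networks in which this parameter changes from round to round.

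\end{document}
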